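# RATE OF CONVERGENCE IN DE FINETTI'S THEOREM ON POLISH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be an exchangeable sequence with values in a complete separable metric space $S$ of diameter at most 1, with empirical measure $\mu_n$ and directing measure $\mu$. Write $\rho_n$ for the bounded Lipschitz distance between the probability distributions of $\mu_n$ and $\mu$. With no assumption on the distribution of $\mu$, it is shown that
$$\frac1C\,(\tau_n+\omega_n+\omega_{2n})\le\rho_n+\rho_{2n}\le C\,(\tau_n+\omega_n+\omega_{2n}).$$
Here $C$ is a universal constant, $n\tau_n$ is the expected length of the minimal spanning tree of $X_1,\ldots,X_{n+1}$, and $\omega_n$ is a modulus of smoothness of the prior. This characterizes the priors with $\rho_n=\mathrm O(1/n)$. If $S=[0,1]$, no prior on densities is among them. In fact, for $h$ positive and nondecreasing, some prior on densities satisfies $\rho_n=\mathrm O(h(n)\log n/n)$ if and only if $\sum_n 1/(n\,h(n)^2\log n)<\infty$. The exact rate is also found for a family of logistic Gaussian priors.

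*2020 Mathematics Subject Classification.* 60G09, 60B10, 60G57, 62F15.

*Key words and phrases.* Dirichlet process – Empirical measure – Exchangeability – Minimal spanning tree – Rate of convergence.

## 1. Introduction

Throughout, $X=(X_n:n\ge1)$ is an exchangeable sequence with values in a complete separable metric space $(S,d)$, where $d\le1$, and $\mathcal L(Z)$ stands for the law of a random element $Z$. Three random probability measures come with $X$. Two of them are the empirical and the predictive measure,
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\quad\text{and}\quad a_n(\cdot)=P(X_{n+1}\in\cdot\mid X_1,\ldots,X_n).$$
The third is their common a.s. weak limit $\mu$. Given $\mu$, the $X_n$ are i.i.d. with law $\mu$, and $\mathcal L(\mu)$ is the prior. This paper is about the size of
$$\rho_n=\rho\big[\mathcal L(\mu_n),\,\mathcal L(\mu)\big],$$
where $\rho$ is the bounded Lipschitz metric described in Section 2.

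On a general space, $\rho_n$ is at most the expected distance between $\mu_n$ and $\mu$. This is the route taken by Bassetti [2]. Laws, however, may converge much faster than random variables. For $S=\{0,1\}$, one has $\rho_n=\mathrm O(1/n)$ for beta priors [10] and for priors with a suitably smooth density [16]. See also [8] for the Kolmogorov distance and [13] for Pólya urns with several colours. Berti, Pratelli and Rigo [3] obtained the rate $1/n$ for any finite $S$, when certain ratios of the $\mu\{j\}$ are independent and have densities of bounded variation. Their motivation was Bayesian nonparametrics, and they presented finite $S$ as a first step.

Two questions thus arise. What determines $\rho_n$ when both the space and the prior are arbitrary? And when does the rate $1/n$ survive?

The answer to the first involves two quantities. One is geometric:
$$\tau_n=\frac1n\,E\big\{\text{length of the minimal spanning tree of }X_1,\ldots,X_{n+1}\big\}.$$
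The other, $\omega_n$, is the distance between the prior and the smoothed prior obtained on replacing $\mu$ by a Dirichlet process with parameter $n\mu$. The main result (Theorem 4) is that
$$\frac1C\,(\tau_n+\omega_n+\omega_{2n})\le\rho_n+\rho_{2n}\le C\,(\tau_n+\omega_n+\omega_{2n})$$
where $C$ does not depend on $n$, on $S$ or on the prior. Consequently, $\rho_n=\mathrm O(1/n)$ if and only if $\omega_n=\mathrm O(1/n)$ and the support of $\mu$ has finite expected spanning length.

The second main result (Theorem 9) concerns priors on densities on $S=[0,1]$. For them, the rate $1/n$ is never attained, and the barrier is located by a series test. If $h$ is positive and nondecreasing, then
$$\rho_n=\mathrm O\Big(\frac{h(n)\log n}{n}\Big)\ \text{ for some prior on densities}\quad\Longleftrightarrow\quad\sum_{n\ge2}\frac1{n\,h(n)^2\log n}<\infty.$$
If the random density has smoothness $s$ in mean, the best possible rate is $n^{-(s+1)/(2s+1)}$, and a logistic Gaussian prior attains it (Theorem 10).

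## 2. Notation and standing assumptions

Let $\mathcal P$ be the set of Borel probabilities on $S$, with the Wasserstein distance
$$w(p,q)=\sup\big\{|p(f)-q(f)|:f\text{ is 1-Lipschitz on }S\big\}.$$
Let $L$ be the class of 1-Lipschitz functions on $(\mathcal P,w)$. For Borel probabilities $\nu,\nu'$ on $\mathcal P$, put
$$\rho(\nu,\nu')=\sup_{\phi\in L}|\nu(\phi)-\nu'(\phi)|.$$
Since $d\le1$, both $w$ and $\rho$ are bounded Lipschitz metrics. By Kantorovich duality, both are also minimal expected distances over couplings. For finite $S$, $\rho$ is equivalent to the metric of [3].

The interval $[0,1]$ always carries the usual distance, $\lambda$ is Lebesgue measure on it, and $F_p$ is the distribution function of $p$. In this case, $w(p,q)$ is the $L^1$-distance between the distribution functions, and also between the quantile functions.

**Kernels.** For $p\in\mathcal P$, let $M_n(p)$ be the law of the empirical measure of $n$ independent draws from $p$. For $c>0$, let $D_c(p)$ be the law of the Dirichlet process with parameter $c\,p$. These are Markov kernels on $\mathcal P$. In a product $KK'$, the kernel $K$ acts first. With $\Pi=\mathcal L(\mu)$, we have $\rho_n=\rho(\Pi M_n,\Pi)$, and we define
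$$\omega_n=\rho(\Pi D_n,\,\Pi).$$

Both $M_n(p)$ and $D_c(p)$ are laws of sums $\sum_iW_i\,\delta_{Y_i}$, where the $Y_i$ are i.i.d. with law $p$ and independent of the weights, and the law of the weights depends on neither $p$ nor $S$; see [18]. Hence every finite product $K$ of such kernels satisfies
$$\rho(\nu K,\,\nu'K)\le\rho(\nu,\nu')\tag{1}$$
and, for every Borel map $g$ between Polish spaces,
$$\mathcal L(\eta)=K(p)\quad\Longrightarrow\quad\mathcal L(\eta\circ g^{-1})=K(p\circ g^{-1}).\tag{2}$$
By (1) and the triangle inequality,
$$\rho(\nu K_1\cdots K_r,\,\nu)\le\sum_{i=1}^r\rho(\nu K_i,\,\nu).\tag{3}$$

**Spanning trees.** Let $T(z_1,\ldots,z_k)$ be the least total length of a tree on $\{1,\ldots,k\}$, the edge $\{i,j\}$ having length $d(z_i,z_j)$. Thus
$$\tau_n=\frac1n\,E\,T(X_1,\ldots,X_{n+1}).$$
Three standard facts will be used.

(a) The points can be ordered so that the sum of consecutive distances is at most $2T$. In particular, deleting points at most doubles $T$.

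(b) $\sum_i\min_{j\ne i}d(z_i,z_j)\le2T$.

(c) $T=\int_0^\infty(c_r-1)\,dr$, where $c_r$ is the number of components of the graph joining $i$ and $j$ when $d(z_i,z_j)\le r$.

Finally, $\mathcal G_n=\sigma(X_1,\ldots,X_n)$, and the value of $C$ may change from line to line.

## 3. $M_n$ versus $D_n$

The kernels $M_n$ and $D_n$ have nearly the same covariance but different skewness. We will compare suitable products of them, in which the skewness agrees as well. The first ingredient is a coupling of random walks.

**Lemma 1.** *Let $\nu$ and $\nu'$ be laws on $\mathbb R$ with finite sixth moments and the same first three moments. On some probability space, there are i.i.d. sequences $(\xi_i)$ and $(\xi_i')$, with $\mathcal L(\xi_1)=\nu$ and $\mathcal L(\xi_1')=\nu'$, such that*
$$\sup_k\,E\Big|\sum_{i=1}^k(\xi_i-\xi_i')\Big|<\infty.$$

*Proof.* **The Gaussian case.** Suppose first that $\nu'$ is standard normal. Constants here depend only on $\nu$. Fix $n\ge6$, read indices modulo $n$, and let $\xi$ and $Z$ be independent vectors in $\mathbb R^n$ with i.i.d. coordinates of laws $\nu$ and $\nu'$. With $e_1,\ldots,e_n$ the canonical basis, put
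$$v_k=e_k-e_{k+1},\qquad A=\sum_kv_kv_k^{\top},\qquad H=\{x:\bar x=0\},$$
where $\bar x$ is the mean of the coordinates. The matrix $A$ is invertible on $H$, with eigenvalues $\alpha_j=4\sin^2(\pi j/n)$ for $0<j<n$. Define the norm
$$\|x\|=n|\bar x|+\min\Big\{\frac1n\sum_k|r_k|:\ x=\bar x\mathbf 1+\sum_kr_kv_k\Big\}.$$
For $x\in H$, the least value of $\sum_kr_k^2$ in such a representation is $\langle x,A^{-1}x\rangle$. Hence $\|x\|^2\le\langle x,A^{-1}x\rangle/n$ on $H$.

We claim that
$$|E\Phi(\xi)-E\Phi(Z)|\le C\tag{4}$$
whenever $\Phi$ is 1-Lipschitz for $\|\cdot\|$. By mollification, $\Phi$ can be taken smooth with bounded derivatives. Let
$$\Phi_t(x)=E\,\Phi\big(e^{-tA}x+(I-e^{-2tA})^{1/2}Z\big).$$
The vector $(e^{-A}-I)\xi+(I-e^{-2A})^{1/2}Z$ lies in $H$, is centered, and has covariance $2(I-e^{-A})\le2A$. Thus $|E\Phi(\xi)-E\Phi_1(\xi)|\le\sqrt2$.

Moreover, $E\Phi_t(\xi)\to E\Phi(\bar\xi\mathbf 1+Z-\bar Z\mathbf 1)$ as $t\to\infty$. Since $\bar Z$ is independent of $Z-\bar Z\mathbf 1$, this limit differs from $E\Phi(Z)$ by at most the Wasserstein distance between $\sum_k\xi_k$ and $\sum_kZ_k$. By the $L^1$ Berry–Esseen theorem [9], that distance is at most $E|\xi_1|^3$. So, to prove (4), it remains to integrate over $t\ge1$ the derivative
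$$\frac d{dt}E\Phi_t(\xi)=\sum_kE\big\{\partial_{v_k}^2\Phi_t(\xi)-(\xi_k-\xi_{k+1})\,\partial_{v_k}\Phi_t(\xi)\big\}.\tag{5}$$

Since $e^{-tA}$ is an average of cyclic shifts, $\|e^{-tA}v_k\|\le1/n$. Differentiate $\Phi_t$ once under the expectation, and use Gaussian integration by parts for the other derivatives. For $y_1,\ldots,y_r\in H$ and $r\le3$, this gives
$$|\partial_{y_1}\cdots\partial_{y_r}\partial_{v_k}\Phi_t|\le\frac Cn\prod_{i=1}^r|y_i|_t,\quad\text{where }|y|_t^2=\langle y,(e^{2tA}-I)^{-1}y\rangle.\tag{6}$$
We have $|e_i-e_j|_t^2\le l/(2t)$ if $i$ and $j$ are $l$ steps apart. Further, $\beta_t=|v_k|_t$ satisfies
$$\beta_t^2=\frac1n\sum_{j=1}^{n-1}\frac{\alpha_j}{e^{2t\alpha_j}-1}\le\frac1{2tn}\sum_{j=1}^{n-1}e^{-t\alpha_j}\le C\,t^{-3/2}e^{-2t/n^2}.$$

Exchanging coordinates $k$ and $k+1$ turns $\xi$ into $\xi-(\xi_k-\xi_{k+1})v_k$ and preserves its law. By Taylor's formula and (6), the $k$-th term of (5) therefore equals
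$$E\{q\,\Psi(\xi)\}+\mathrm O(\beta_t^3/n),\quad\text{where }q=1-\tfrac12(\xi_k-\xi_{k+1})^2\ \text{ and }\ \Psi=\partial_{v_k}^2\Phi_t.$$
Note that $Eq=0$. Since $E\xi_1^3=0$, also $E(q\,\xi_i)=0$ for all $i$.

Let $b=\min(\lceil t^{2/3}\rceil,\lfloor n/6\rfloor)$ and $\gamma=\sqrt{b/t}\le\sqrt2$, and let $J$ be an arc of $6b$ indices containing $k$ and $k+1$. By (6), the derivatives of $\Psi$ of order $r=0,1,2$ along vectors $e_i-e_j$ with $i,j\in J$ are $\mathrm O(\gamma^r\beta_t/n)$.

Suppose $B\subset J$ has at most three elements, $g(\xi_B)$ is centered and square integrable, and $G$ is bounded. Choose disjoint copies $B_1,\ldots,B_b$ of $B$ in $J\setminus B$, and let $\xi^l$ be $\xi$ with the coordinates in $B$ and $B_l$ exchanged. Then
$$E\{g(\xi_B)G(\xi)\}=E\Big\{G(\xi)\,\frac1b\sum_lg(\xi_{B_l})\Big\}+\frac1b\sum_lE\big\{g(\xi_B)\,\big(G(\xi)-G(\xi^l)\big)\big\},\tag{7}$$
and the first term on the right is $\mathrm O(b^{-1/2}\sup|G|)$.

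Apply (7) with $g=q$ and $G=\Psi$, and expand $\Psi(\xi^l)$ at $\xi$. Up to $\mathrm O(\gamma^2\beta_t/n)$, each expectation in the last sum is a sum of two terms of the form
$$E\big\{q\,(\xi_i-\xi_j)\,\partial_{e_i-e_j}\Psi(\xi)\big\},\qquad i\in B,\ j\in B_l.$$
Now $q\,(\xi_i-\xi_j)$ is centered, square integrable and depends on three coordinates. A second use of (7), with the mean value theorem, shows that these terms are $\mathrm O\big((b^{-1/2}\gamma+\gamma^2)\beta_t/n\big)$. Hence $|E\{q\Psi(\xi)\}|\le C(b^{-1/2}+b/t)\beta_t/n$, and
$$\Big|\frac d{dt}E\Phi_t(\xi)\Big|\le C\Big\{t^{-3/2}+t^{-3/4}e^{-t/n^2}\big(t^{-1/3}+n^{-1/2}\big)\Big\}.$$
The integral over $[1,\infty)$ is bounded in $n$, which proves (4).

By duality, $\xi$ and $Z$ can be coupled so that $E\|\xi-Z\|\le C$. If $x=\bar x\mathbf 1+\sum_kr_kv_k$, then $x_{i+1}+\ldots+x_{i+k}=k\bar x+r_{i+k}-r_i$. So, after applying the same independent uniform cyclic shift to both vectors, $E|\sum_{i\le k}(\xi_i-Z_i)|\le2C$ for all $k\le n$. Let $n\to\infty$ along a subsequence, using tightness and Fatou's lemma.

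**The general case.** For finite measures of equal mass, write $\sigma\sim\sigma'$ if their normalizations admit a coupling as in the statement. This is an equivalence relation, by the gluing lemma. Also,
$$\sigma\sim\sigma'\quad\Longrightarrow\quad\sigma+\chi\sim\sigma'+\chi$$
for every finite measure $\chi$. Indeed, at each step, let an independent coin decide whether to use the next coupled pair or a common fresh draw from the normalization of $\chi$.

Call a nondegenerate law with finite sixth moment *unskewed* if its third central moment vanishes. By the Gaussian case, unskewed laws with the same mean and variance are equivalent. We may assume $\nu$ and $\nu'$ centered and nondegenerate. If $\check\nu$ is the reflection of $\nu$, it follows that
$$\nu+\check\nu\sim\nu'+\check\nu.\tag{8}$$

Next, $\nu$ dominates a positive multiple of some unskewed law $\zeta$. To see this, condition $\nu$ on small neighbourhoods of two points of its support, and mix the resulting laws with weights $s$ and $1-s$. The third central moment has opposite signs at $s=1/4$ and $s=3/4$, and so vanishes in between.

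A two-point law can have any mean, any positive variance and any third moment. Hence, for small $\epsilon>0$, there is a two-point law $\zeta_0$ such that $\epsilon\check\nu+(1-\epsilon)\zeta_0$ has the same first three moments as $\zeta$, and is thus equivalent to $\zeta$. The same argument applies to $\nu'$. Therefore
$$m\nu\sim\check\nu+\chi\quad\text{and}\quad m\nu'\sim\check\nu+\chi'$$
for some integer $m$ and finite measures $\chi,\chi'$. By (8),
$$m\nu+\nu\sim m\nu+\nu'\quad\text{and}\quad m\nu'+\nu\sim m\nu'+\nu'.$$
In a sum of $2m$ terms, each equal to $\nu$ or $\nu'$, any one term can thus be changed from $\nu$ to $\nu'$, because $m$ of the others coincide. So $2m\nu\sim2m\nu'$. ∎

Lemma 1 belongs to the circle of strong approximations started in [14], where the maximal error is logarithmic. Here only the expected error at each fixed time is needed. The interpolation is the generator method of [1] and [12], and (7) is in the spirit of the second order Boltzmann–Gibbs principle [11]. Stein's method was applied to strong approximation in [7].

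The next lemma transfers estimates from $[0,1]$ to $S$.

**Lemma 2.** *Let $K$ and $K'$ be finite products of kernels $M_k$ and $D_c$, and let $\epsilon=\rho[K(\lambda),K'(\lambda)]$, computed on $[0,1]$. Then $\rho[K(p),K'(p)]\le2\epsilon$ for every law $p$ on $[0,1]$. Moreover, for every $S$, $\Pi$ and $n$,*
$$\rho(\Pi K,\,\Pi K')\le4\,(1+n\epsilon)\,\tau_n.$$

*Proof.* Take $\eta,\eta'$ with laws $K(\lambda),K'(\lambda)$ and $Ew(\eta,\eta')=\epsilon$. Rotate both, modulo 1, by the same independent uniform angle. By (2), their laws do not change. The discrepancy on an arc is the difference of the values of $F_\eta-F_{\eta'}$ at its endpoints. Hence the rotated measures satisfy
$$E|F_\eta(u)-F_{\eta'}(u)|\le2\epsilon\quad\text{for every }u.$$

Let $p$ be supported by $z_1,\ldots,z_k\in S$. Write $p=\lambda\circ g^{-1}$, where $g=z_i$ on consecutive intervals with right endpoints $u_i$. Summation by parts yields
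$$w(\eta\circ g^{-1},\,\eta'\circ g^{-1})\le\sum_{i<k}d(z_i,z_{i+1})\,|F_\eta(u_i)-F_{\eta'}(u_i)|.$$
By (2), $\rho[K(p),K'(p)]\le2\epsilon\sum_{i<k}d(z_i,z_{i+1})$. On $[0,1]$, list the $z_i$ in increasing order. This gives the first assertion for finitely supported $p$, and (1) extends it to all $p$.

On $S$, move any $p\in\mathcal P$ to the nearest of the points $z_1,\ldots,z_{n+1}$. By (1) and (a),
$$\rho[K(p),K'(p)]\le2\int\min_id(x,z_i)\,p(dx)+4\epsilon\,T(z_1,\ldots,z_{n+1}).$$
Take $p=\mu$ and $z_i=X_i$, and then expectations. The integral has mean at most $E\min_{i\le n}d(X_{n+1},X_i)$, which is at most $2\tau_n$ by (b) and exchangeability. ∎

**Lemma 3.** *There is a universal constant $C$ such that $\rho(\Pi K,\Pi K')\le C\tau_n$ whenever $(K,K')$ is one of the pairs*
$$(D_n^3M_n,\ D_{2n}^8),\quad(D_nM_{2n},\ D_{2n}^3),\quad(M_n^3D_n,\ M_{2n}^8),\quad(M_nD_{2n},\ M_{2n}^3).$$

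*Proof.* By Lemma 2, it is enough to work on $[0,1]$ and show that $\rho[K(\lambda),K'(\lambda)]\le C/n$. Note that, if $F,G$ are nonnegative and nondecreasing, with $F(1),G(1)\ge1/2$, then
$$\Big|\frac{F(u)}{F(1)}-\frac{G(u)}{G(1)}\Big|\le2\,|F(u)-G(u)|+2\,|F(1)-G(1)|.\tag{9}$$

**Change of parameter.** We first prove that, for all laws $p$ on $[0,1]$ and $c,c'\in[n/2,4n]$,
$$\rho[D_c(p),D_{c'}(p)]\le C\big(n^{-1}+|c-c'|\,n^{-3/2}\big),\tag{10}$$
and that the same holds for $M_c,M_{c'}$ if $c,c'$ are integers in $[n/2,3n]$. By Lemma 2, we can take $p=\lambda$.

Let $(t_i)$ be a unit Poisson process on $(0,\infty)$, with independent standard exponential marks $V_i$ and uniform marks $U_i$. Put
$$G_c(u)=\frac1c\sum_ie^{-t_i/c}\,V_i\,1_{\{U_i\le u\}}.$$
The process $c\,G_c$ has independent increments, and its value at $u$ has Laplace transform $(1+z)^{-cu}$. This is the series representation of the gamma process in [6]. Thus $G_c/G_c(1)$ is the distribution function of a measure with law $D_c(\lambda)$. By Campbell's formula,
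$$EG_c(u)=u,\qquad\operatorname{Var}G_c(1)=\frac1c,\qquad\operatorname{Var}\{G_c(u)-G_{c'}(u)\}=\frac{u\,(c-c')^2}{c\,c'(c+c')}.$$
So (10) follows from (9) and Chebyshev's inequality.

If $\eta$ has law $D_{k+1}(\lambda)$, the values $F_\eta(i/(k+1))$, $1\le i\le k$, are uniform order statistics. Hence $u\mapsto F_\eta(\lceil ku\rceil/(k+1))$ is the quantile function of a measure with law $M_k(\lambda)$. It differs from $F_\eta(u)$ by at most $1/(k+1)$ in mean. The assertion for $M$ therefore follows from the one for $D$.

**Subordinators.** For $a\in\{1,2\}$, attach to $M_{an}$ the process $N(at)/a$, and to $D_{an}$ the process $\Gamma(at)/a$, where $N$ and $\Gamma$ are standard Poisson and gamma processes. To a product $K$ of at most eight factors, attach the composition $Y$ of independent such processes, with the first factor innermost. Then $Y$ is a subordinator with all moments finite, $EY_t=t$, and its law does not involve $n$. Let $\widehat Y$ be the measure with distribution function $Y_{nu}/Y_n$, or $\lambda$ if $Y_n=0$. We show by induction that
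$$\rho[K(\lambda),\,\mathcal L(\widehat Y)]\le C/n.\tag{11}$$

This is trivial for the empty product, where $Y_t=t$. Append one factor, and call the new subordinator $Y^+$.

- If the factor is $D_{an}$, put $c=aY_n$. Given $Y$, the measure $\widehat{Y^+}$ has law $D_c(\widehat Y)$, provided $c>0$.
- If the factor is $M_{an}$, put $c=N(aY_n)$. Given $Y$ and $c$, the measure $\widehat{Y^+}$ has law $M_c(\widehat Y)$, provided $c>0$.

In both cases, $E(c-an)^2\le Cn$, so that $P(|c-an|>n/2)\le C/n$. By (10), replacing $c$ with $an$ costs at most $C/n$. Together with (1), this completes the induction.

**Cumulants.** Let $\kappa_2$ and $\kappa_3$ be the second and third cumulants of $Y_1$. When two subordinators of mean 1 are composed, so are their Laplace exponents. By the chain rule,
$$\kappa_2=\kappa_2'+\kappa_2''\quad\text{and}\quad\kappa_3=\kappa_3'+\kappa_3''+3\kappa_2'\kappa_2''.$$
Hence the vector $(\kappa_2,\,2\kappa_3-3\kappa_2^2)$ is additive. It equals
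$$(1/a,\,-1/a^2)\ \text{ for }M_{an}\qquad\text{and}\qquad(1/a,\,1/a^2)\ \text{ for }D_{an}.$$
In the four pairs of the statement, both members have the values $(4,2)$, $(\frac32,\frac34)$, $(4,-2)$ and $(\frac32,-\frac34)$, respectively.

Thus Lemma 1 applies to the unit increments of the subordinators $Y,Y'$ attached to $K,K'$. After filling in the paths between integer times, one obtains a coupling with $\sup_tE|Y_t-Y_t'|\le C$. The constant is universal, since only four fixed pairs of laws occur. Apply (9) to $Y_{nu}/n$ and $Y'_{nu}/n$. With Chebyshev's inequality, this gives $Ew(\widehat Y,\widehat{Y'})\le C/n$, and (11) finishes the proof. ∎

The description of repeated sampling by composed distribution functions, used above, is familiar from [4].

## 4. $\mu_n$ versus $\mu$

**Theorem 4.** *There is a universal constant $C$ such that, for every complete separable $(S,d)$ with $d\le1$, every exchangeable $X$ and every $n\ge1$,*
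$$\frac1C\,(\tau_n+\omega_n+\omega_{2n})\le\rho_n+\rho_{2n}\le C\,(\tau_n+\omega_n+\omega_{2n}).$$

*Proof.* By (1), (3) and Lemma 3,
$$\rho_n\le\rho(\Pi M_n,\Pi D_n^3M_n)+\rho(\Pi D_n^3M_n,\Pi D_{2n}^8)+\rho(\Pi D_{2n}^8,\Pi)\le3\omega_n+C\tau_n+8\omega_{2n}.$$
In the same way, the other three pairs give
$$\rho_{2n}\le\omega_n+3\omega_{2n}+C\tau_n,\qquad\omega_n\le3\rho_n+8\rho_{2n}+C\tau_n,\qquad\omega_{2n}\le\rho_n+3\rho_{2n}+C\tau_n.$$
It only remains to prove that
$$\rho_n+\rho_{2n}\ge\tau_n/32.\tag{12}$$

Let $\phi(p)$ be the $w$-distance from $p$ to the set of measures of the form $\frac1n\sum_{i=1}^n\delta_{y_i}$. Then $\phi\in L$ and $\phi(\mu_n)=0$, so that $\rho_n+\rho_{2n}\ge E\phi(\mu_{2n})$. By Birkhoff's theorem, some optimal transport from $\mu_{2n}$ to such a measure sends exactly two observations to each $y_i$. Hence
$$\phi(\mu_{2n})\ge\frac1{2n}\,R(X_1,\ldots,X_{2n}),$$
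where $R$ is the least length of a perfect matching.

Fix $z_1,\ldots,z_{4n}\in S$ and a set $B$ of $2n$ indices. Among the $c_r$ components in (c), let $o_r$ be the number containing an odd number of indices of $B$. In any perfect matching of $B$, an edge longer than $r$ leaves each such component, and an edge serves at most two of them. Therefore
$$R(z_i:i\in B)\ge\frac12\int_0^\infty o_r\,dr.$$

Now choose $B$ by pairing the $4n$ indices uniformly at random and selecting one index from each pair by a fair coin. Suppose $c_r\ge2$ and fix a component. Pick an index in the smaller of the component and its complement. With probability at least $1/2$, its partner is on the other side. In that case, the component contains an odd number of indices of $B$ with conditional probability $1/2$. Thus $Eo_r\ge(c_r-1)/4$ for all $r$.

Taking $z_i=X_i$ and using exchangeability, (c) and (a), one obtains
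$$ER(X_1,\ldots,X_{2n})\ge\frac18\,ET(X_1,\ldots,X_{4n})\ge\frac{n\tau_n}{16}.$$
This proves (12). ∎

The closest earlier statement is [16, Corollary 3.1]. There, for $S=\{0,1\}$, $\rho_n$ is shown to have the same order as the distance between the prior and a Gaussian perturbation of it. No geometric term is visible in that case, since $\tau_n\le1/n$. Inequality (12) is the counterpart, for a general space, of the lower bounds of order $1/n$ in [3] and [16]. Note that the lower bound in Theorem 4 is for the sum $\rho_n+\rho_{2n}$; it is not claimed for each term.

Define the *spanning length* $\ell(p)$ as the supremum of $T$ over the finite subsets of the support of $p$.

**Corollary 5.** *For each $u>0$, $\rho_n=\mathrm O(n^{-u})$ if and only if both $\tau_n$ and $\omega_n$ are $\mathrm O(n^{-u})$. In particular,*
$$\rho_n=\mathrm O(1/n)\quad\Longleftrightarrow\quad E\,\ell(\mu)<\infty\ \text{ and }\ \omega_n=\mathrm O(1/n).$$

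*Proof.* The first assertion follows from Theorem 4. Almost surely, the $X_i$ form a dense subset of the support of $\mu$. By (a),
$$\sup_nT(X_1,\ldots,X_n)\le\ell(\mu)\le2\liminf_nT(X_1,\ldots,X_n)\quad\text{a.s.}$$
By Fatou's lemma, $n\tau_n$ is bounded if and only if $E\ell(\mu)<\infty$. ∎

## 5. $\mu_n$ versus $a_n$

To apply Theorem 4, one needs to estimate $\omega_n$. This can be done from the effect of a single observation on $\mu$, or else from the predictive measures. Let
$$\theta_n=E\,w(\mu_n,a_n)\quad\text{and}\quad\Theta_n=\sum_{k\ge n}\frac{\theta_k}{k+1}.$$

**Lemma 6.** *For every $n\ge2$,*
$$\omega_n\le\sum_{k\ge n}\rho\Big[\mathcal L\Big(\frac{k\mu+\delta_{X_1}}{k+1}\Big),\,\mathcal L(\mu)\Big]\qquad\text{and}\qquad\omega_n\le6\,\Theta_n.$$

*Proof.* Let $Q_k(p)$ be the law of $(kp+\delta_Y)/(k+1)$, where $Y$ has law $p$. These kernels satisfy (1), and hence (3). By the Blackwell–MacQueen theorem [5], $\nu Q_nQ_{n+1}\cdots Q_k\to\nu D_n$ weakly as $k\to\infty$. Therefore
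$$\rho(\nu D_n,\nu)\le\sum_{k\ge n}\rho(\nu Q_k,\nu)\quad\text{for every }\nu.\tag{13}$$
For $\nu=\Pi$, this is the first inequality.

For bounded $f$, the sequence $k\{\mu_k(f)-a_k(f)\}$ is a martingale. Hence $k\theta_k$ is nondecreasing. In particular, $\theta_n\le\Theta_n$ and $Ed(X_1,X_2)=\theta_1\le n\theta_n$.

Let $\beta(x_1,\ldots,x_k)=\sum_iW_i\delta_{x_i}$, where $W$ is uniform on the simplex and independent of $X$. This is the Bayesian bootstrap [17]. It has two elementary properties.

- For $\phi\in L$, the map $y\mapsto E\phi(\beta(x_1,\ldots,x_k,y))$ is Lipschitz with constant $1/(k+1)$.
- If $y$ is drawn uniformly from $x_1,\ldots,x_k$, then $\beta(x_1,\ldots,x_k,y)$ has the same law as $\beta(x_1,\ldots,x_k)$.

Put $\beta_k=\beta(X_1,\ldots,X_k)$. Replacing $X_{k+1}$ by a draw from $\mu_k$ gives $\rho[\mathcal L(\beta_{k+1}),\mathcal L(\beta_k)]\le\theta_k/(k+1)$. Since $\beta_k(f)\to\mu(f)$ in $L^2$ for bounded $f$, the law $\nu=\mathcal L(\beta_n)$ satisfies $\rho(\nu,\Pi)\le\Theta_n$. By (1),
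$$\omega_n\le2\Theta_n+\rho(\nu D_n,\nu).\tag{14}$$

Fix $\phi\in L$ and define, for $0\le u\le1$,
$$f(u)=E\phi\big(u\delta_{X_n}+(1-u)\beta_{n-1}\big)\quad\text{and}\quad f^*(u)=E\phi\big(u\delta_{X_{n+1}}+(1-u)\beta_n\big).$$
Let $V$ have the beta law with parameters $1$ and $n-1$. Replacing $X_{n+1}$ by a draw from $\mu_n$ gives
$$|f^*(u)-Ef(u+(1-u)V)|\le u\,\theta_n.$$
Alternatively, first exchange $X_n$ with $X_{n+1}$, and then replace $X_{n+1}$ by a draw from $\mu_{n-1}$. This gives
$$|f^*(u)-f(u)|\le\frac1n\,Ew(a_n,\mu_{n-1})\le\frac1n\Big(\theta_n+\frac{\theta_1}n\Big)\le\frac{2\theta_n}n.$$

Let $U,U'$ be independent exponential variables with rates $n-1$ and $n$. For $x\ge0$, put
$$g(x)=f(1-e^{-x}),\qquad G(x)=Eg(x+U),\qquad H(x)=EG(x+U').$$
Since $1-e^{-U}$ is distributed as $V$, the last two estimates show that $|G(x)-g(x)|\le(x+2/n)\theta_n$. Also, $G'=(n-1)(G-g)$ and $H'=n(H-G)$. It follows that
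$$|G'(x)|\le(nx+2)\theta_n,\qquad|H'(x)|\le(nx+3)\theta_n,\qquad|H''|\le7n\theta_n\ \text{ on }[0,1/n].$$

The variable $1-e^{-U-U'}$ has the beta law with parameters $2$ and $n-1$, which is the size-biased law of $V$. Hence, for $u=1-e^{-x}$,
$$H(x)=\sum_{i=1}^nE\big\{W_i\,\phi\big(u\delta_{X_i}+(1-u)\beta_n\big)\big\}.$$
Thus $H(0)=\nu(\phi)=G(0)$, so that $H'(0)=0$, and $H(\log(1+1/k))=\nu Q_k(\phi)$. For $k\ge n$, Taylor's formula yields
$$\rho(\nu Q_k,\nu)\le\frac72\,n\theta_n\log^2\Big(1+\frac1k\Big)\le\frac72\,\frac{n\theta_n}{k(k+1)}.$$
By (13) and (14), $\omega_n\le2\Theta_n+\frac72\theta_n\le6\Theta_n$. ∎

The next example carries the change of measure used in [3, Theorem 6] to a general space.

**Example 7.** Let $p\in\mathcal P$ be nondegenerate. Suppose $\Pi$ has a density $g$ with respect to $D_c(p)$, and $g$ is $r$-Lipschitz for the total variation distance. Let $P_0$ be the law of $X$ under the prior $D_c(p)$, and put $p_n=(cp+n\mu_n)/(c+n)$. On $\mathcal G_n$, the law of $X$ has density $g_n=\int g\,dD_{c+n}(p_n)$ with respect to $P_0$.

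A draw from $D_{c+n+1}(p_{n+1})$ is obtained by mixing a draw from $D_{c+n}(p_n)$ with $\delta_{X_{n+1}}$, using an independent weight of mean $1/(c+n+1)$. So $|g_{n+1}-g_n|\le r/n$, and
$$\theta_n\le Ew(\mu_n,p_n)+E_{P_0}|g_{n+1}-g_n|\le\frac{c+r}n.$$
Hence $\omega_n=\mathrm O(1/n)$. Since $n\tau_n\ge Ed(X_1,X_2)>0$, Theorem 4 shows that $\rho_n+\rho_{2n}$ has exactly the order of $\tau_n$. This order is $1/n$ if $S=[0,1]$. If $p$ is uniform on a square, instead, then $\ell(\mu)=\infty$ a.s. and $n\tau_n\to\infty$. So $\tau_n$ cannot be dropped from Theorem 4.

## 6. $\mu_n$ versus an absolutely continuous $\mu$

In this section, $S=[0,1]$, so that $\tau_n\le1/n$. Constants may now depend on the prior.

The upper bounds come from logistic Gaussian priors [15]. Let $\varphi_j(x)=\sqrt2\cos(\pi jx)$, let $Z_j$ be i.i.d. standard normal, and take $\sigma_j>0$ with $\sum_j\sigma_j^2<\infty$. Define
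$$W=\sum_{j\ge1}\sigma_jZ_j\varphi_j\quad\text{and}\quad\mu(dx)=\frac{e^{W(x)}\,dx}{\int e^W\,d\lambda}.\tag{15}$$
The denominator has finite mean, and is at least 1 by Jensen's inequality.

**Lemma 8.** *Under (15), for $n\ge2$ and $1\le m\le n$,*
$$\rho_n\le C\,\Big\{\frac1n\Big(\sum_{j\le m}\frac1{j^2\sigma_j^2}\Big)^{1/2}+\frac1{\sqrt{nm}}\Big\}.$$

*Proof.* The log-likelihood of $k$ observations has derivative $k\sigma_j\{\mu_k(\varphi_j)-\mu(\varphi_j)\}$ with respect to $Z_j$, and this is bounded. Gaussian integration by parts gives
$$k\sigma_j\,\{\mu_k(\varphi_j)-a_k(\varphi_j)\}=E(Z_j\mid\mathcal G_k).$$
Also, $\mu_k(\varphi_j)-a_k(\varphi_j)=E\{\mu_k(\varphi_j)-\mu(\varphi_j)\mid\mathcal G_k\}$. Its second moment is therefore at most $\min\{(k\sigma_j)^{-2},\,2/k\}$.

Expanding $F_p-F_q$ in sines shows that $w(p,q)^2\le\sum_jj^{-2}\{p(\varphi_j)-q(\varphi_j)\}^2$. Hence
$$\theta_k\le\frac1k\Big(\sum_{j\le m}\frac1{j^2\sigma_j^2}\Big)^{1/2}+\sqrt{\frac2{km}}.$$
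Now apply Lemma 6 and Theorem 4. ∎

**Theorem 9.** *Let $S=[0,1]$ and let $h$ be positive and nondecreasing. The following are equivalent.*

(i) $\displaystyle\sum_{n\ge2}\frac1{n\,h(n)^2\log n}<\infty$.

(ii) *$\rho_n=\mathrm O(h(n)\log n/n)$ for some exchangeable $X$ with $\mu\ll\lambda$ a.s.*

(iii) *$\rho_n=\mathrm O(h(n)\log n/n)$ for some exchangeable $X$ with $P(\mu\perp\lambda)<1$.*

*Moreover, $n\rho_n/\log n\to\infty$ whenever $P(\mu\perp\lambda)<1$.*

*Proof.* Under (i), take $\sigma_1=1$ and $\sigma_j^{-2}=j\,h(j)^2\log j$ for $j\ge2$. Lemma 8 with $m=n$ gives (ii). Clearly, (ii) implies (iii).

Assume now $P(\mu\perp\lambda)<1$, and put $n_k=2^{2^{k+3}}$. We will find numbers $b_k>0$ such that $\sum_kb_k^2<\infty$ and, for large $k$,
$$\frac{\log n}{n\rho_n}\le C\,b_k\quad\text{for }n_k\le n<n_{k+1}.\tag{16}$$
This proves the last assertion. It also shows that (iii) implies (i), since the sum of $1/(n\log n)$ over $n_k\le n<n_{k+1}$ is at most 1.

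Let $f$ be the density of the absolutely continuous part of $\mu$. Choose $\beta\in(0,1)$ such that the event $\Omega_0=\{\lambda(f\ge\beta)\ge\beta\}$ has probability at least $\beta$, and set $\epsilon=\beta/200$. All functions below have period 1, and norms and inner products refer to $\lambda$. For $p\in\mathcal P$, let $G_p(x)=F_p(x)-x$ on $[0,1)$.

**The numbers $b_k$.** Define
$$\nabla_jv(x)=v(x+2^{-j})-v(x),\qquad J_k=\{2^k,\ldots,2^{k+1}-1\},\qquad A_k=\sum_{j\in J_k}2^j\,\nabla_j^*\nabla_j.$$
At frequency $l$, the operator $A_k$ has multiplier $\sum_{j\in J_k}2^{j+2}\sin^2(\pi l2^{-j})$. These multipliers are nonnegative, and their sum over $k$ is at most $C|l|$. Hence
$$\sum_k\|A_kv\|_2^2\le C\,\|v'\|_2^2\quad\text{for Lipschitz }v.\tag{17}$$

Given $p$, perform the Calderón–Zygmund decomposition: on each maximal dyadic interval $I$ with $p(I)>\lambda(I)/\epsilon$, spread the mass $p(I)$ uniformly. These intervals have total length at most $\epsilon$, and the resulting law $\tilde p$ has density at most $2/\epsilon$. So $V_p=G_{\tilde p}$ is Lipschitz with constant $2/\epsilon$, and $\lambda(V_p\ne G_p)\le\epsilon$. Put
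$$b_k^2=4^{-k}+E\|A_kV_\mu\|_2^2.$$
By (17), $\sum_kb_k^2<\infty$. Fix a large $k$ and let $\kappa=\epsilon^2/b_k\le2^k$. By Chebyshev's inequality, the event
$$\Omega_1=\Omega_0\cap\{\kappa\|A_kV_\mu\|_2\le\epsilon\}$$
has probability at least $\beta-\epsilon^2\ge\beta/2$.

**The test function.** Let
$$\psi(u)=\inf_{v\in L^2}\Big\{\|u-v\|_1+\frac\kappa2\,\langle v,A_kv\rangle\Big\}\quad\text{and}\quad\phi(p)=\psi(G_p).$$
Since $\psi$ is 1-Lipschitz in $L^1$, we have $\phi\in L$.

Fix $p$ and put $u=G_p$. By truncation, the infimum can be restricted to $|v|\le1$. By convexity and weak compactness, it is attained at some $v$. The optimality condition says that $g=\kappa A_kv$ satisfies
$$|g|\le1\quad\text{and}\quad g=\operatorname{sign}(u-v)\ \text{ on }\{u\ne v\}.$$
Let $B=\{|g|\le1/2\}$, so that $u=v$ on $B$.

To estimate $\lambda(B^c)$, put $z=V_p-v$. Let $s=g$ on $\{V_p=u\}$ and $s=\operatorname{sign}z$ elsewhere. Then $|s|\le1$, and $s=\operatorname{sign}z$ wherever $z\ne0$. Thus $\nabla_js\cdot\nabla_jz\ge0$ for all $j$, and so $\langle s,A_kz\rangle\ge0$. It follows that
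$$\|g\|_2^2-2\epsilon\le\langle s,g\rangle\le\kappa\,\langle s,A_kV_p\rangle\le\kappa\,\|A_kV_p\|_2.$$
Consequently,
$$\lambda(B^c)\le12\,\epsilon\quad\text{if }\kappa\|A_kV_p\|_2\le\epsilon.\tag{18}$$

Next, $|u-v+t|\ge|u-v|+gt+\frac12|t|\,1_B$ for all real $t$. Writing a competitor as $v+\zeta$ and expanding the quadratic form, one obtains, for any bounded $y$,
$$\psi(u+y)-\psi(u)-\langle g,y\rangle\ge\inf_\zeta\Big\{\frac12\int_B|y-\zeta|\,d\lambda+\frac\kappa2\sum_{j\in J_k}2^j\|\nabla_j\zeta\|_2^2\Big\}.$$
Let $B_j=B\cap(B-2^{-j})$. For each of the $2^k$ indices $j\in J_k$, we have $\int_{B_j}|\nabla_j(y-\zeta)|\,d\lambda\le2\int_B|y-\zeta|\,d\lambda$. Also, one of $|\nabla_j(y-\zeta)|$ and $|\nabla_j\zeta|$ is at least $|\nabla_jy|/2$. Therefore
$$\psi(u+y)-\psi(u)-\langle g,y\rangle\ge\frac18\sum_{j\in J_k}\int_{B_j}\min\big\{2^{-k}|\nabla_jy|,\ \kappa2^j(\nabla_jy)^2\big\}\,d\lambda.\tag{19}$$

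**The effect of sampling.** Let $n\ge n_k$, condition on $\mu=p$, and take $y=G_{\mu_n}-G_p$. Then $\langle g,y\rangle$ has mean zero. By (19), $E\{\phi(\mu_n)-\phi(\mu)\mid\mu\}\ge0$ a.s. It thus suffices to bound this conditional mean from below on $\Omega_1$.

Fix $j\in J_k$, and let $q(x)$ be the $p$-measure of the arc $(x,x+2^{-j}]$. Then $n\nabla_jy(x)$ is a centered binomial variable with parameters $n$ and $q(x)$. On $\Omega_1$, the following hold.

- The proportion of the arc covered by $\{f\ge\beta\}$ has average at least $\beta$. Hence $q\ge\beta^22^{-j-1}$ on a set of measure at least $\beta/2$.
- $\lambda(q>1/2)\le2^{1-j}\le\beta/8$, as $k$ is large.
- $\lambda(B_j^c)\le24\epsilon\le\beta/8$, by (18).

So $\beta^22^{-j-1}\le q\le1/2$ on a subset of $B_j$ of measure at least $\beta/4$. On this subset, $nq(1-q)\ge\beta^2n^{3/4}/4$, because $2^j\le n^{1/4}$. By the Berry–Esseen theorem, for $k$ large and $x$ in this subset,
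$$|\nabla_jy(x)|\ge t_j:=\frac\beta2\sqrt{\frac{2^{-j}}n}$$
with conditional probability at least $1/4$. Moreover, $\kappa2^jt_j\le2^kn^{-3/8}\le2^{-k}$. On that event, the minimum in (19) is therefore at least $\kappa2^jt_j^2=\kappa\beta^2/(4n)$.

Summing over $j\in J_k$ and integrating over $\Omega_1$,
$$\rho_n\ge E\phi(\mu_n)-E\phi(\mu)\ge\frac{\kappa\,2^k}{Cn}=\frac{\epsilon^2\,2^k}{C\,n\,b_k},$$
where $C$ depends only on $\beta$. Since $\log n\le2^{k+4}$ for $n<n_{k+1}$, this proves (16). ∎

For instance, the bound $\mathrm O\big(n^{-1}\log n\,(\log\log n)^\gamma\big)$ holds for some prior on densities if and only if $\gamma>1/2$.

Smoother densities force slower convergence. Let $\Delta_t^r$ denote the $r$-th forward difference with step $t$.

**Theorem 10.** *Let $S=[0,1]$ and $s>0$. Suppose $\mu$ has a.s. a density $f$ and, for some integer $r>s$ and constant $K$,*
$$E\int_0^{1-rt}|\Delta_t^rf(x)|\,dx\le K\,t^s\quad\text{for }0<t<1/r.\tag{20}$$
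*Then $\liminf_n\,n^{\frac{s+1}{2s+1}}\rho_n>0$. The prior (15) with $\sigma_j=j^{-s-1/2}$ satisfies (20), and for it $\rho_n$ has exact order $n^{-\frac{s+1}{2s+1}}$.*

*Proof.* Fix $\epsilon>0$, let $t=\epsilon\,n^{-1/(2s+1)}$, and define
$$\phi(p)=\int_0^{1-(r+1)t}|\Delta_t^{r+1}F_p(x)|\,dx.$$
Then $2^{-r-1}\phi\in L$, and $E\phi(\mu)\le Kt^{1+s}$ by (20). Hence
$$2^{r+1}\rho_n\ge E\int_0^{1-(r+1)t}\big|\Delta_t^{r+1}(F_{\mu_n}-F_\mu)(x)\big|\,dx-2Kt^{1+s}.$$
Note that $t\to0$ and $nt\to\infty$. Given $\mu$, at each Lebesgue point $x\in(0,1)$ of $f$, Lindeberg's theorem shows that $\sqrt{n/t}\,\Delta_t^{r+1}(F_{\mu_n}-F_\mu)(x)$ is asymptotically centered normal with variance $\binom{2r}rf(x)$. By Fatou's lemma,
$$2^{r+1}\liminf_n\,n^{\frac{s+1}{2s+1}}\rho_n\ge\sqrt{\frac{2\epsilon}\pi}\ E\int\sqrt f\,d\lambda-2K\epsilon^{1+s}.$$
The right side is positive for small $\epsilon$.

For the Gaussian prior, the upper bound is Lemma 8 with $m=\lceil n^{1/(2s+1)}\rceil$. To check (20), recall that $\int e^Wd\lambda\ge1$. So it is enough to show that $E|\Delta_t^re^W(x)|\le Ct^s$ uniformly in $x$.

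Let $U$ be the part of the series for $W$ with $j\le1/t$. Since $W(x)-U(x)$ has variance $\mathrm O(t^{2s})$, we have $E|e^{W(x)}-e^{U(x)}|\le Ct^s$. For $1\le i\le r$, Hölder's inequality gives
$$\operatorname{Var}U^{(i)}(x)\le C\sum_{j\le1/t}j^{2i}\sigma_j^2\le C\Big(\sum_{j\le1/t}j^{2r}\sigma_j^2\Big)^{i/r}\le C\,t^{-2i(r-s)/r}.$$
The $r$-th derivative of $e^U$ is a linear combination of terms $e^U\prod_lU^{(i_l)}$ with $\sum_li_l=r$. By Hölder's inequality and Gaussian moment bounds, its absolute value has mean $\mathrm O(t^{s-r})$. Thus $E|\Delta_t^re^U(x)|\le Ct^s$, and (20) follows. ∎

Theorem 10 also shows that the terms $\omega_n+\omega_{2n}$ cannot be dropped from Theorem 4.

Finally, Corollary 5 and Theorem 9 together show how thin $\mu$ must be for the rate of [3] to persist in Euclidean space. Let $S=[0,1]^m$, with the maximum norm, and suppose $\rho_n=\mathrm O(1/n)$. Then $\ell(\mu)<\infty$ a.s. By (a) and the Arzelà–Ascoli theorem, the support of $\mu$ lies on a Lipschitz curve $\gamma$. Each coordinate sequence of $X$ also has rate $\mathrm O(1/n)$. By Theorem 9, all the marginals of $\mu$ are a.s. carried by a (random) Lebesgue null set $N$. Since $\gamma'=0$ a.e. on $\gamma^{-1}(N^m)$, it follows that *$\mu$ is a.s. concentrated on a subset of length zero of a curve of finite length.*
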